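\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\wish}{\mathcal{W}}
\newcommand{\hist}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ht}{\tilde H}
\newcommand{\Hh}{\hat H}

\title{How Few Steps Can Any Optimizer Take at Each Batch Size?\\ The Optimal Scaling Curve of a Noisy Quadratic Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum and preconditioning both postpone the point at which a larger batch stops saving training steps. We ask how far this can go when the optimizer may do anything with its mini-batch gradients, including learning a preconditioner from them. We answer the question for a linear layer with Gaussian inputs and squared loss, the regression problem behind the noisy quadratic model (NQM). With $d$ inputs, $k$ outputs, Hessian eigenvalues $h_1\ge\dots\ge h_d$ and batch size $B$, the minimax number of steps is, up to logarithmic factors,
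\[
1+\frac NB+\max_{j\le d}\,\min\Big\{\frac jk,\ \Big(1+\frac jB\Big)\sqrt{h_j/h_d}\Big\},
\]
where $N$ is the statistical sample complexity. The formula holds for every spectrum, batch size and layer shape, with no restriction on the optimizer's memory or form. On the $1/j$ spectrum of the NQM, perfect scaling can be extended until $(d/k)^{1/3}$ steps remain, and no further. On spectra $j^{-a}$ with $a>2$ and little label noise, the optimal number of steps falls only as $B^{-2/a}$. The formula also determines when the activation statistics used by K-FAC can be replaced by gradients alone.
\end{abstract}

\section{Introduction}

The benefit of data parallelism is summarized by a scaling curve: the number of steps needed to reach a target, as a function of the batch size. Measured curves fall as $1/B$ at first (perfect scaling) and flatten beyond a critical batch size \citep{shallue,mccandlish}. \citet{zhang} showed that the critical batch size depends strongly on the optimizer. It is larger for momentum than for plain SGD, and larger again for Adam and K-FAC. They reproduced these effects in a noisy quadratic model (NQM), where a preconditioned optimizer is represented by a power $H^{-p}$ of the Hessian.

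In that model the preconditioner is free, and $p=1$ solves the problem in one large step. A real optimizer has to estimate its preconditioner from the same mini-batches that it trains on, and the estimation takes steps too. This leaves the central question open. Once everything must be learned from data, what is the best scaling curve that any optimizer can have?

Analyzing more optimizers one at a time cannot settle this. Classical lower bounds do not settle it either, because they take the dimension far larger than the number of steps, so that no useful part of the Hessian can be learned. With a decaying spectrum the situation is the opposite: the directions that limit the learning rate are few enough to be learned during training. We determine the optimal curve in all of these regimes. Our contributions are as follows.
\begin{enumerate}
\item We characterize, up to logarithmic factors, the minimax number of steps over \emph{all} optimizers that use mini-batch gradients, for every spectrum, batch size, noise level and number of outputs (Theorem~\ref{thm:main}).
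\item We show that noisy gradients suffice to learn a preconditioner at the rate of about $k$ directions per step, and that this preconditioner followed by momentum attains the optimal curve.
\item We prove the matching lower bound by computing an exact posterior for the Hessian and the target under adaptive mini-batch queries. It remains valid until the optimizer has seen a constant fraction of all directions, at any batch size.
\item We deduce the largest possible critical batch size on the spectrum of the NQM, a change in the shape of the optimal curve at decay $j^{-2}$, and a criterion for when K-FAC has an advantage that no gradient-based optimizer can recover.
\end{enumerate}

\section{Related Work}

Critical batch sizes for least squares have been derived for SGD \citep{ma,jainpar} and for particular momentum methods \citep{liu,morwani}. \citet{dang} showed that the ranking of optimizers can change with the batch size. \citet{jainacc} proved that acceleration survives the sampling noise of least squares, and \citet{ferbach} and \citet{yarotsky} improved the exponents on power-law spectra. The closest algorithm to ours pairs momentum with a stored approximation of the top eigenspace and attains optimal sample complexity \citep{precmom}. That work, like \citet{sharan}, studies samples against memory. Here memory is free and the cost is the number of sequential steps.

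For convex problems with bounded additive noise, the optimal number of steps is the sum of a deterministic term and a statistical term \citep{nemirovsky,lan}. In regression the gradient noise grows with the current error, and the optimal curve is not of this form in general.

With exact gradients, the question becomes one about matrix-vector products. \citet{braverman} introduced Wishart matrices as hard instances, using the fact that the unexplored part stays Wishart. Our lower bound builds on that idea. \citet{derezinski24} extended it to spectra with outlying eigenvalues, matching the classical bound for conjugate gradients \citep{axelsson}. The endpoint $B=\infty$, $k=1$ of our formula is therefore essentially known. Recent work gives sharp bounds for exact products in large dimension \citep{derezinski26,shamir,chen}. These results have no batch size in them. Our subject is the whole curve between $B=1$, where a gradient reveals the direction of a training example, and $B=\infty$, where it is an exact product with the Hessian.

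Our upper bound borrows Nystr\"om preconditioning \citep{frangella}, the noisy power method \citep{hardt}, and a Schatten-norm potential of the kind used by \citet{jambulapati}. Its momentum stage is a version of the corner method of \citet{yarotsky}.

\section{Analysis of the Optimal Scaling Curve}

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We write $\asymp$ for equality up to constant factors and $\approx$ for equality up to logarithmic factors. Eigenvalues $\lambda_j$ are in decreasing order, and $\|\cdot\|$ is the Euclidean or operator norm.

\subsection{Problem Setup}

We train a linear layer $\Theta\in\R^{d\times k}$. Inputs are $x\sim\normal(0,H)$, and labels are $y=\Theta_*^\top x+\sigma e$ with independent $e\sim\normal(0,I_k)$. The excess risk per output is
\[
\loss(\Theta)=\tfrac1k\tr\big[(\Theta-\Theta_*)^\top H(\Theta-\Theta_*)\big].
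\]
In one \emph{step}, the optimizer chooses any $\Theta$ and receives the mini-batch gradient $X^\top(X\Theta-Y)/B$, where the rows of $(X,Y)$ are $B$ fresh examples. If a column of $\Theta-\Theta_*$ equals $\delta$, the corresponding column of the gradient has mean $H\delta$ and covariance
\begin{equation}\label{eq:cov}
\tfrac1B\big[(\sigma^2+\delta^\top H\delta)H+H\delta\delta^\top H\big].
\end{equation}
Near the optimum, with $\sigma=1$, this is the NQM of \citet{zhang}, whose noise covariance equals the Hessian. We have to keep the terms that depend on $\delta$. Without them, an unrestricted optimizer could query a distant point and obtain an almost exact Hessian-vector product from one example.

An \emph{optimizer} is any measurable, possibly randomized rule that maps past gradients to the next query and finally to an estimate $\hat\Theta$. This includes momentum, learning rate schedules, iterate averaging, Adam, Shampoo, Muon and quasi-Newton updates.

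Fix a spectral profile $h_1\ge\dots\ge h_d>0$ and let $\kappa_j=h_j/h_d$. The instances with this profile are the pairs $(H,\Theta_*)$ such that
\begin{equation}\label{eq:class}
h_{\min\{2j,d\}}\le\lambda_j(H)\le h_j\quad(1\le j\le d),\qquad \loss(0)\le1 .
\end{equation}
For a power law, this fixes every eigenvalue up to a constant factor. The optimizer knows the profile and $\sigma$, but not the eigenvectors. We let $S^*(B)$ be the least number of steps with which some optimizer achieves $\loss(\hat\Theta)\le\varepsilon$ with probability at least $2/3$ on every such instance.

\subsection{One Formula Gives the Optimal Number of Steps at Every Batch Size}

Define
\begin{equation}\label{eq:Lambda}
N=d\Big(1+\frac{\sigma^2}{\varepsilon}\Big),\qquad
\Lambda(B)=\max_{1\le j\le d}\,\min\Big\{\frac jk,\ \Big(1+\frac jB\Big)\sqrt{\kappa_j}\Big\}.
\end{equation}

\begin{thm}\label{thm:main}
For every spectral profile, all integers $B,k\ge1$, all $\sigma\ge0$ and all $0<\varepsilon\le1/300$,
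\[
c\Big(1+\frac NB+\frac{\Lambda(B)}{\log(3d)}\Big)\ \le\ S^*(B)\ \le\ C\Big(1+\frac NB+\Lambda(B)\Big)\log^C\frac{d\kappa_1}{\varepsilon}.
\]
\end{thm}

The term $N/B$ is the time needed to read enough data. The term $\Lambda(B)$ is the price of seeing those data only through gradients. It says that there are two ways of dealing with the $j$ directions of highest curvature. One is to learn them, at $k$ directions per step. The other is to run $\sqrt{\kappa_j}$ accelerated iterations, each of which needs about $j$ examples and hence $1+j/B$ steps. The optimizer takes the cheaper route for each $j$, and the hardest $j$ sets the pace. The lower bound shows that no other route is substantially faster.

The next three subsections state the ingredients, and Appendix~\ref{app:main} combines them. The lower bound also holds for adaptive batch size schedules with average batch size at most $B$. Such schedules therefore gain at most logarithmic factors.

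\subsection{A Preconditioner Can Be Learned at $k$ Directions per Step}

The first stage starts from $P=I$ and works in the coordinates $P^\top x$, where the Hessian is $\Ht=P^\top HP$. Each round runs a short block power iteration with fresh mini-batch Hessians $\Hh$. If its last multiplication is $G=\Hh\Delta$, the update is
\begin{equation}\label{eq:update}
P\leftarrow P\Big(I+\tfrac1\ell\,G(\Delta^\top G)^{-1}G^\top\Big)^{-1/2},
\end{equation}
where $\ell$ is a fixed target level for the curvature. The following theorem is proved in Appendix~\ref{app:precon}.

\begin{thm}\label{thm:precon}
Scale the inputs so that $h_d=1$. Let $\Lambda_0=\lceil\Lambda(B)+d/B\rceil$ and $\vartheta=C\log^C(3d\kappa_1)$. There is a procedure that takes at most $\vartheta\Lambda_0$ steps and, with probability at least $0.85$ on each instance, returns an invertible $P$ such that
\[
\vartheta^{-1}I\preceq\Ht\preceq\vartheta\Lambda_0^2\,I,\qquad \tr\Ht^{1/2}\le\vartheta\Lambda_0B .
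\]
\end{thm}

No eigenvalue gap is assumed, and $B$ may be much smaller than $d$, so a single mini-batch Hessian can be a poor estimate of $H$. The proof never identifies individual eigenvectors. It shows that each round reduces either the trace or a high moment of the spectrum.

\subsection{Momentum Handles the Rest of the Spectrum}

The second stage uses momentum with a long memory. Each column is updated by
\begin{equation}\label{eq:momentum}
\theta_t=\theta_0-\sum_{s<t}a_{t-s}g_s,\qquad
a(z)=\sum_{j\ge1}a_jz^j=\eta\Big[\Big(\frac{1+\rho z}{1-\rho z}\Big)^{\alpha}-1\Big],
\end{equation}
where $g_s$ is the gradient at step $s$. The choice $\alpha=2$, $\rho=1$ is undamped heavy-ball momentum, whose resonances amplify the noise. Taking $\alpha$ slightly below $2$ damps all of them and keeps almost all of the acceleration. This idea is due to \citet{yarotsky}, who analyzed it asymptotically for power laws. We need a finite-time bound for arbitrary spectra, which we prove in Appendix~\ref{app:momentum}.

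\begin{thm}\label{thm:momentum}
Suppose that $\loss(0)\le1$, $\mu I\preceq H\preceq Q^2\mu I$ and $\tr(H/\mu)^{1/2}\le QB$, for known $\mu>0$ and $Q\ge1$. For $\varepsilon\in(0,1)$, update \eqref{eq:momentum} with iterate averaging and restarts achieves $\E\loss\le\varepsilon$ within
\[
C\Big(Q+\frac{\sigma^2d}{B\varepsilon}\Big)\log^3(3Q)\log\frac3\varepsilon
\]
steps.
\end{thm}

\subsection{Information Theoretic Lower Bound}

We prove the lower bound in a stronger model. Consider a noiseless problem in dimension $n$ with one target $\theta$, and write a batch as $Z=[X,\,X\theta]\in\R^{B\times(n+1)}$. A \emph{probe step} has two parts, both on the same fresh batch. In the forward pass, the optimizer chooses $\Delta\in\R^{(n+1)\times k}$ and sees all the per-example outputs $Z\Delta$. In the backward pass, it then chooses any weights $V\in\R^{B\times k}$ and sees $Z^\top V$. A probe step can compute $k$ gradients of arbitrary losses, or $k$ mini-batch Hessian-vector products.

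Let $\wish_n(m,\Sigma)$ denote the Wishart law of $\sum_{i=1}^mg_ig_i^\top$ for independent $g_i\sim\normal(0,\Sigma)$ in $\R^n$.

\begin{thm}\label{thm:lower}
Let $n,r,k,B$ be positive integers with $n\ge32k$, $B\ge3k$ and $r\le n$. Draw $H\sim\wish_n(n+r-1,I)$ and then $\theta\sim\normal(0,H^{-1})$. Every estimate $\hat\theta$ computed from $T\le n/(4k)$ probe steps satisfies
\[
\E\,\|\hat\theta-\theta\|^{-2}\le Ce^{\delta T},\qquad
\delta=C\,\frac{r+k}{n}\,\min\Big\{1,\frac Bn\Big\}.
\]
\end{thm}

The condition number of $H$ is typically of order $(n/r)^2$, so $1/\delta$ gives the second expression in the minimum in eqn.~\eqref{eq:Lambda}. The range $T\le n/(4k)$ gives the first.

The obstacle in the proof (Appendix~\ref{app:lower}) is that the noise level of a query depends on the unknown Hessian. This puts a determinant into the likelihood and destroys the Gaussian structure that is available for exact products. We reveal to the optimizer one additional random matrix, whose density cancels that determinant exactly. The posterior then has a closed form after any adaptive sequence of steps, and a single scalar measures the progress made.

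\section{Consequences for the Critical Batch Size}

\subsection{The Optimal Curve Ends in Perfect Scaling and a Plateau}

Let $j_*$ be the largest $j$ with $j\le k\sqrt{\kappa_j}$. Let $N_*=\max_{j>j_*}j\sqrt{\kappa_j}$, with $N_*=0$ if $j_*=d$.

\begin{cor}\label{cor:plateau}
For all $B\ge j_*$, and for all $B\ge1$ if $N_*=O(N)$,
\[
S^*(B)\approx1+\frac{j_*}{k}+\frac{N+N_*}{B}.
\]
\end{cor}

\begin{proof}
For $j\le j_*$, the minimum in eqn.~\eqref{eq:Lambda} equals $j/k$. For $j>j_*$ we have $\sqrt{\kappa_j}<(j_*+1)/k$. Hence $j_*/k\le\Lambda(B)\le2j_*/k+N_*/B$ for all $B$, which gives the second claim. If $j>j_*$ and $B\ge j_*$, then $(1+j/B)\sqrt{\kappa_j}\le3j/k$. So $\Lambda(B)\ge N_*/(3B)$, which gives the first.
\end{proof}

At large batch sizes, the best optimizer thus follows the hyperbola proposed by \citet{mccandlish}, and both of its parameters can be read off the spectrum. When $N_*\gg N$, the curve scales perfectly but uses far more data than is statistically necessary, and no optimizer can avoid this.

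\subsection{Perfect Scaling Breaks Down for Spectra Steeper Than $j^{-2}$}

\begin{cor}\label{cor:power}
Let $h_j=j^{-a}$ for a fixed $a>0$, and let $k\le\min\{B,d\}$. With constants depending on $a$,
\[
S^*(B)\approx\Big(\frac dk\Big)^{\frac a{a+2}}+\frac dk\Big(\frac kB\Big)^{\min\{1,\,2/a\}}+\frac NB .
\]
\end{cor}

\begin{proof}
Put $u=j/k$, $D=d/k$ and $b=B/k$. Up to a factor of two, $\Lambda(B)$ is the larger of $\max_u\min\{u,(D/u)^{a/2}\}$ and $\max_u\min\{u,(u/b)(D/u)^{a/2}\}$. The first maximum is attained at $u=D^{a/(a+2)}\ge1$. The second is attained at $u=D$ if $a\le2$, and at $u=Db^{-2/a}$ if $a>2$. Values $u<1$ contribute at most one, and for the others, rounding $j$ changes only constants.
\end{proof}

For $a\le2$, the middle term is at most $N/B$. The best optimizer then scales perfectly, with near-optimal use of data, up to the critical batch size $N(k/d)^{a/(a+2)}$. Table~\ref{tab} shows the case $a=1$ used by \citet{zhang}. In their terms, the best plateau available from the gradients of a single output is that of momentum with a free preconditioner of power $p=1/3$.

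\begin{table}[h]
\centering
\begin{tabular}{lc}
\toprule
Optimizer & Steps at large batch size\\
\midrule
SGD with a fixed learning rate & $d$\\
Heavy-ball momentum with fixed parameters & $d^{1/2}$\\
The same, given the preconditioner $H^{-p}$ & $d^{(1-p)/2}$\\
\textbf{Best optimizer using gradients} & $(d/k)^{1/3}$\\
Best optimizer using K-FAC's statistics & $1$\\
\bottomrule
\end{tabular}
\caption{Plateau of the scaling curve for $h_j=1/j$, up to logarithmic factors. The first three rows are the standard condition-number rates.}
\label{tab}
\end{table}

For $a>2$ and $\sigma^2\le\varepsilon$, the optimal number of steps is proportional to $B^{-2/a}$ throughout $k\le B\le k(d/k)^{a/(a+2)}$. With one output, the optimal curve has no polynomially long range of perfect scaling at all. An optimizer that does scale perfectly on these problems is far from optimal at small batch sizes.

\subsection{K-FAC's Statistics Matter When the Layer Has Few Outputs}

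K-FAC \citep{martens} records the second moment $X^\top X/B$ of a layer's inputs in addition to the gradient. In our model these statistics determine the least squares estimator, so they allow $O(1+N/B)$ steps for every spectrum. Can an optimizer that builds its preconditioner from gradients do as well?

By Corollary~\ref{cor:plateau}, it can do so at all batch sizes, up to logarithmic factors, if and only if $j_*/k$ is polylogarithmic. (For sufficiency, use $\Lambda(B)\le2j_*/k+N_*/B$ and $N_*\le2dj_*/k$.) This always holds for square layers. For a layer with many more inputs than outputs and a $1/j$ spectrum, the extra statistics save a factor of $(d/k)^{1/3}$ in steps at large batch sizes.

\section{Conclusion}

We determined the best scaling curve available to any gradient-based optimizer on a noisy quadratic layer. A learned low-rank preconditioner, momentum and averaging together attain it, so every other algorithmic choice is worth at most logarithmic factors in the minimax sense.

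The result has limits. It assumes Gaussian inputs and a fresh batch at each step, so it does not cover several sequential passes over one batch. We have not tried to minimize the logarithmic factors, and our optimizer is designed for the proof and has not been tested on networks. For layers inside nonlinear networks, the dependence on the number of outputs and the change of shape at decay $j^{-2}$ are predictions that remain to be tested.

\appendix

\section{Standard Facts}

\begin{itemize}
\item[(F1)] If $\Omega$ is a standard Gaussian matrix with $m$ columns, then $(\E\|A\Omega\|^4)^{1/4}\le\sqrt m\|A\|+C\|A\|_F$. This is Gordon's inequality with Gaussian concentration \citep{vershynin}. In particular, the second moment matrix $\Hh$ of $B$ draws from $\normal(0,H)$ satisfies
\[
(\E\|\Hh\|^2)^{1/4}\le\|H\|^{1/2}+C(\tr H/B)^{1/2}.
\]
\item[(F2)] A vector-valued polynomial $f$ of degree at most three in Gaussian variables satisfies $(\E\|f\|)^2\ge c\,\E\|f\|^2$, by hypercontractivity \citep{janson}.
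\item[(F3)] For positive semidefinite matrices and integers $u\ge1$, we have $\tr(A^{1/2}DA^{1/2})^u\le\tr(A^uD^u)$ and $\|A_1\cdots A_q\|_F^2\le\sum_j\prod_i\lambda_j(A_i)^2$. These are the Lieb--Thirring and Horn inequalities \citep{bhatia}.
\item[(F4)] For $m\ge k$, the law $\wish_k(m,\Sigma)$ has density
\[
c_{k,m}\det(\Sigma)^{-m/2}\det(W)^{(m-k-1)/2}e^{-\tr(\Sigma^{-1}W)/2}.
\]
Its mean is $m\Sigma$, and $\E W^{-1}=\Sigma^{-1}/(m-k-1)$ when $m>k+1$ \citep{muirhead}.
\item[(F5)] For $m\ge n$, the least singular value of an $m\times n$ standard Gaussian matrix is at most $t(\sqrt m-\sqrt{n-1})$ with probability at most $(Ct)^{m-n+1}+e^{-cm}$ \citep{rudelson}.
\end{itemize}

\section{Proof of Theorem~\ref{thm:precon}}\label{app:precon}

\paragraph{The tail of the spectrum.}
Replace $k$ by $\min\{k,B,d\}$, ignoring the other columns and leaving $\Lambda_0$ unchanged. Put
\[
K=k\Lambda_0,\qquad \ell=\Lambda_0\min\{\Lambda_0,B/k\}\ge\Lambda_0,\qquad q=\lceil\log_2d\rceil+2,\qquad u=q^2 .
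\]
If $k$ was reduced, then $K\ge d$. Otherwise every $j>K$ has $j/k>\Lambda(B)$, so the minimum in eqn.~\eqref{eq:Lambda} is its second argument. In both cases $\sqrt{h_j}\le\Lambda_0B/(B+j)$ for $K<j\le d$. Therefore
\begin{equation}\label{eq:tail}
h_j\le\ell\ \ (j>K),\qquad
\sum_{j>K}h_j\le\frac{\Lambda_0^2B^2}{B+K}\le B\ell,\qquad
\sum_{j>K}\sqrt{h_j}\le\Lambda_0B\log(3d).
\end{equation}

\paragraph{One round.}
Assume for now that a step can return $\Hh\Delta$ for any $\Delta\in\R^{d\times k}$, where $\Hh=P^\top X^\top XP/B$. We remove this assumption at the end. A round chooses its length $e\in\{1,q\}$ by a fair coin and draws a standard Gaussian $\Omega\in\R^{d\times k}$. It computes
\[
\Delta=\Hh_{e-1}\cdots\Hh_1\Omega,\qquad G=\Hh_e\Delta,
\]
and applies update \eqref{eq:update}. The matrix $\Delta^\top G$ is almost surely positive definite because $k\le\min\{B,d\}$.

By the Woodbury identity, the new Hessian $\Ht'$ has the same eigenvalues as $\Ht^{1/2}(I-D)\Ht^{1/2}$, where
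\[
D=G(G^\top G+\ell\Delta^\top G)^{-1}G^\top,\qquad0\preceq D\preceq I .
\]
So no eigenvalue ever increases, and the bounds \eqref{eq:tail} hold throughout for the eigenvalues of $\Ht$. Let $W=\|G^\top G+\ell\Delta^\top G\|$, so that $D\succeq GG^\top/W$. For an integer $v\ge1$, (F3) gives $\tr\Ht'^v\le\tr(\Ht^v(I-D))$. Conditionally on the past, Cauchy--Schwarz then gives
\begin{equation}\label{eq:progress}
\tr\Ht^v-\E\tr\Ht'^v\ \ge\ \E\frac{\|\Ht^{v/2}G\|_F^2}{W}\ \ge\ \frac{(\E\|\Ht^{v/2}G\|_F)^2}{\E W}.
\end{equation}

Write $L=\|\Ht\|$ and $s=\tr\Ht$, and fix a large constant $C_1$. Call the state \emph{finished} if $s\le2B\ell$ and $L\le2C_1q^2\ell$. A finished state stays finished. An unfinished state falls into one of the following two cases.

\paragraph{Case 1: $L\ge C_1q^2\max\{\ell,s/B\}$.}
Condition on $e=q$. Dividing $\Ht$, the $\Hh_i$ and $\ell$ by $L$ leaves $D$ unchanged, so we may take $L=1$. Apply (F1) to $\Hh_i$, and also to its compression to the bottom $d-K$ eigenvectors of $\Ht$ if $K<d$. With eigenvalue interlacing, and for $C_1$ large enough, this gives
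\[
\E\|\Hh_i\|^2\le(1+1/q)^4,\qquad \E\lambda_j(\Hh_i)^2\le1/16\quad(j>K).
\]
Let $\Pi$ be a product of $q$ or $q-1$ of these independent matrices. Then $\E\|\Pi\|^2\le C$, and (F3) gives $\E\|\Pi\|_F^2\le CK+d\,16^{1-q}\le CK$. By (F1), both $\E\|G\|^2$ and $\E\|\Delta\|^2$ are at most $CK$. Since now $\ell\le1$, we get $\E W\le CK$.

Next, $\E[G\mid\Omega]=\Ht^q\Omega$. Jensen's inequality and (F2) give
\[
(\E\|\Ht^{u/2}G\|_F)^2\ge ck\tr\Ht^{u+2q}.
\]
Apply Jensen's inequality to the convex function $x\mapsto x^{-2q/u}$, at the points $\lambda_j^{-u}$ with weights $\lambda_j^u/\tr\Ht^u$. Since $\tr\Ht^u\ge1$,
\[
\frac{\tr\Ht^{u+2q}}{\tr\Ht^u}\ge\Big(\frac{\tr\Ht^u}{d}\Big)^{2q/u}\ge d^{-2/q}\ge\frac14 .
\]
Eqn.~\eqref{eq:progress} with $v=u$ now yields $\E\tr\Ht'^u\le(1-c/\Lambda_0)\tr\Ht^u$.

\paragraph{Case 2: $s>2B\ell$ and $L<C_1q^2s/B$.}
Condition on $e=1$, so that $\Delta=\Omega$ and $G=\Hh\Omega$. We have $\E\Hh^2=(1+1/B)\Ht^2+(s/B)\Ht$. By eqn.~\eqref{eq:tail}, the top $K$ eigenvalues carry at least half of the trace, so $\tr\Ht^2\ge s^2/(4K)$. Thus (F2) gives
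\[
(\E\|\Ht^{1/2}G\|_F)^2\ge ck\,\frac sB\tr\Ht^2\ge\frac{cs^3}{B\Lambda_0}.
\]
For the denominator, $W\le(\|\Hh\|+\ell)\|\Hh^{1/2}\Omega\|^2$. Because $k\le B$ and $\Hh$ has rank at most $B$, (F1) gives $\E[\|\Hh^{1/2}\Omega\|^2\mid\Hh]\le CB\|\Hh\|$. Applying (F1) again, and using $\ell\le s/B$,
\[
\E W\le CB(L+s/B)^2\le Cq^4s^2/B .
\]
Eqn.~\eqref{eq:progress} with $v=1$ yields $\E\tr\Ht'\le(1-c/(q^4\Lambda_0))\tr\Ht$.

\paragraph{The number of rounds.}
Let $\Psi=\tr\Ht\cdot\tr\Ht^u$. Neither factor ever increases. So from an unfinished state, a round multiplies $\Psi$ by at most $1-c/(q^4\Lambda_0)$ in expectation. Initially $\Psi\le d^2\kappa_1^{u+1}$. An unfinished state has $L\ge1$, because $B\ell\ge d$, and hence has $\Psi\ge1$. After
\[
n=\lceil C\Lambda_0q^6\log(3\kappa_1)\rceil
\]
rounds, which take at most $qn$ steps, the state is therefore finished with probability at least $0.95$. In that event $\|\Ht\|\le Cq^2\Lambda_0^2$. Moreover, by eqn.~\eqref{eq:tail} and $k\ell\le\Lambda_0B$,
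\[
\tr\Ht^{1/2}\le\sqrt{Ks}+\sum_{j>K}\sqrt{h_j}\le Cq\Lambda_0B .
\]

\paragraph{The smallest eigenvalue.}
Let $M=(PP^\top)^{-1}$. Since $G(\Delta^\top G)^{-1}G^\top\preceq\Hh_e$, a round increases $M$ by at most $X^\top X/(B\ell)$, where $X$ is its last batch. Apply (F1) and Markov's inequality to $qn$ whitened batches that include all those used. With probability at least $0.95$,
\[
M\preceq I+\frac{C(qn+d/B)}{\ell}H\preceq\frac{Cqn}{\Lambda_0}H,
\]
where we used $I\preceq H$. This says that $\Ht\succeq(\Lambda_0/(Cqn))I$. For a suitable $\vartheta$, all the claimed inequalities thus hold strictly with probability at least $0.9$.

\paragraph{Using only gradients.}
Query the gradient at $\beta P\Delta$ for a large scalar $\beta$, and multiply it by $P^\top/\beta$. The result is $\Hh\Delta-P^\top X^\top Y/(\beta B)$, which we use in place of $\Hh\Delta$. In update \eqref{eq:update} we symmetrize $\Delta^\top G$, and skip the update if the result is not positive definite.

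Write each batch as $X=\Gamma H^{1/2}$ with $\Gamma$ standard Gaussian. For each fixed $H_0$ and almost every realization of the underlying randomness, the final $P$ is continuous in $(H,\Theta_*/\beta,\sigma/\beta)$ at $(H_0,0,0)$. Suppose that for a sequence $\beta\to\infty$ there were instances with success probability below $0.85$. The class \eqref{eq:class} is compact, so a subsequence of these instances converges. By Fatou's lemma, the lower limit of their success probabilities is at least $0.9$, a contradiction. Hence one finite $\beta$ works for the whole class. \qed

\section{Proof of Theorem~\ref{thm:momentum}}\label{app:momentum}

We analyze one column, with risk $\delta^\top H\delta$. The bounds are affine in its initial risk, so they can be averaged over columns. Choose a small constant $c_1\le1/2$ and then a large constant $C_2$, and set
\[
\nu=C_2\log(3Q),\qquad\alpha=2-\frac1\nu,\qquad\eta=\frac{c_1^2}{\nu^4Q^2\mu},\qquad\gamma=1-\rho=\frac{\sqrt{\eta\mu}}{10}.
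\]
For $C_2$ large enough, $\nu\ge\log(1/\gamma)\ge1$.

\paragraph{Dynamics in one direction.}
Write $\delta_t=\theta_t-\theta_*$ and $g_t=H\delta_t+\xi_t$. In an eigendirection with eigenvalue $h$, the generating functions satisfy $\delta(z)=\delta_0/(1-z)-a(z)(h\delta(z)+\xi(z))$. Define $f_j=f_j(h)$ by $\sum_jf_jz^j=ha(z)/(1+ha(z))$, with $f_j=0$ for $j\le0$. Then
\begin{equation}\label{eq:dyn}
\delta_t=b_t\delta_0-\frac1h\sum_{s<t}f_{t-s}\xi_s,\qquad b_t=1-\sum_{j\le t}f_j .
\end{equation}
With $x=\eta h\le1/2$ and $w=(1+z)/(1-z)$,
\[
F(z):=\sum_j\rho^{-j}f_jz^j=\frac{x(w^\alpha-1)}{1-x+xw^\alpha}.
\]
On the unit disk $\operatorname{Re}w\ge0$, so $|\arg w^\alpha|\le\pi-\pi/(2\nu)$. Hence
\[
|1-x+xw^\alpha|\ge\sin\Big(\frac{\pi}{4\nu}\Big)(1-x+x|w|^\alpha)\ge\frac{1/2+x|w|^\alpha}{2\nu}.
\]
So $F$ is analytic in the disk and $|F|\le2\nu$. At $z=e^{i\omega}$ with $0<|\omega|\le\pi$, we have $1+|w|^\alpha\le2(1+|w|^2)\le2\pi^2/\omega^2$, and thus $|F|\le2\nu\min\{1,40x/\omega^2\}$. Parseval's identity gives $\sum_j\rho^{-2j}f_j^2\le C\nu^2\sqrt x$. Putting $K_j=\sum_if_j(\lambda_i(H))^2$, we obtain for small $c_1$
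\begin{equation}\label{eq:gain}
\sum_j\rho^{-2j}K_j\le C\nu^2\sqrt\eta\,\tr H^{1/2}\le Cc_1B\le B/4 .
\end{equation}
Also $0\le1-\sum_jf_j=1/(1+ha(1))\le\gamma^\alpha/x\le e\gamma^2/(\eta\mu)\le0.03$, and $|f_j|\le2\nu\rho^j$. Therefore
\[
b_t^2\le\beta_t:=0.002+8\nu^2\rho^{2t}/\gamma^2 .
\]

\paragraph{Risk of the iterates.}
Let $R_t=\E\,\delta_t^\top H\delta_t$, conditionally on $\theta_0$. The $\xi_s$ are martingale differences, and eqn.~\eqref{eq:cov} gives $\E\xi_s\xi_s^\top\preceq(2R_s+\sigma^2)H/B$. By eqn.~\eqref{eq:dyn},
\[
R_t\le\beta_tR_0+\frac1B\sum_{s<t}K_{t-s}(2R_s+\sigma^2).
\]
Since $\beta_s\le\rho^{-2(t-s)}\beta_t$, eqn.~\eqref{eq:gain} implies $\sum_{s<t}K_{t-s}\beta_s\le B\beta_t/4$. Induction on $t$ gives $R_t\le2\beta_tR_0+\sigma^2$.

\paragraph{Averaging and restarts.}
Let $\bar\theta$ be the average of $\theta_T,\dots,\theta_{2T-1}$, let $\bar R$ be its expected risk, and put $\psi_s(h)=T^{-1}\sum_{t=T}^{2T-1}f_{t-s}(h)$. By eqn.~\eqref{eq:dyn},
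\[
\bar R\le\beta_TR_0+\frac1B\sum_i\sum_s\psi_s(\lambda_i(H))^2\,(4\beta_sR_0+3\sigma^2).
\]
By Jensen's inequality, $\psi_s^2\le T^{-1}\sum_tf_{t-s}^2$, so the part of the double sum containing $R_0$ is at most $\beta_TR_0$. The sequence $\psi$ is a convolution of $f$ with a sequence of squared norm $1/T$, so $\sum_s\psi_s^2\le\sup|F|^2/T\le4\nu^2/T$. For $T\ge\gamma^{-1}\log(8\nu/\gamma)$ we have $2\beta_T\le1/2$, and therefore
\[
\bar R\le\frac{R_0}2+\frac{12\nu^2\sigma^2d}{BT}.
\]
Take $T=\lceil C\nu^3Q+48\nu^2\sigma^2d/(B\varepsilon)\rceil$ and run $\lceil\log_2(2/\varepsilon)\rceil$ epochs, restarting each from the previous average. The final expected risk, averaged over columns, is at most $\varepsilon/2+\varepsilon/2$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The prior.}
For $\theta\in\R^n$, put
\[
J=\begin{pmatrix}I_n\\ \theta^\top\end{pmatrix},\qquad v=\begin{pmatrix}\theta\\-1\end{pmatrix},\qquad\text{so that }J^\top v=0 .
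\]
Let $(\theta,G)\in\R^n\times\R^{n\times(n+r)}$ have density proportional to $\exp(-\|JG\|_F^2/2)$, and let $H=GG^\top$. Given $G$, we have $\theta\sim\normal(0,H^{-1})$. Integrating out $\theta$ multiplies the Gaussian density of $G$ by $\det(H)^{-1/2}$, so $H\sim\wish_n(n+r-1,I)$ by (F4). This is the prior in the theorem. A batch can be written as $Z=\Gamma(JG)^\top$ with $\Gamma\in\R^{B\times(n+r)}$ standard Gaussian.

For $A\succ0$ and $\phi=v^\top A^{-1}v$, we will use
\begin{equation}\label{eq:schur}
\det(J^\top AJ)=\phi\det A,\qquad J(J^\top AJ)^{-1}J^\top=A^{-1}-A^{-1}vv^\top A^{-1}/\phi .
\end{equation}
The first identity is Cramer's rule in the basis $[J,e_{n+1}]$, which has determinant one. The second holds because the columns of $A^{1/2}J$ span the orthogonal complement of $A^{-1/2}v$.

\paragraph{What we reveal.}
Consider one step. We may assume that $\Delta$ has rank $k$, since enlarging its column space only helps the optimizer. Let
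\[
a=(JG)^\top\Delta,\qquad\Sigma=a^\top a,\qquad R=Z\Delta=\Gamma a .
\]
After the optimizer chooses $V$, pick by a fixed rule a $2k$-dimensional subspace of $\R^B$ containing the columns of $R$ and $V$. Let $O\in\R^{B\times2k}$ be a uniformly random orthonormal basis of it. We reveal $O$ and
\[
U=\Gamma^\top O,\qquad F=JGU=Z^\top O,\qquad\tau\sim\wish_k(B-2k,\Sigma^{-1}),
\]
where $\tau$ is drawn independently of the batch and $O$, given $\Sigma$. These determine the backward pass, since $Z^\top V=FO^\top V$.

Let $\hist_t$ consist of the optimizer's random seed and everything revealed in the first $t$ steps. Define
\[
A_t=I_{n+1}+\sum_{i\le t}\Delta_i\tau_i\Delta_i^\top,\qquad\phi_t=v^\top A_t^{-1}v,\qquad m=n-2kt\ge n/2 .
\]

\begin{lem}\label{lem:post}
Let $F_i'$ consist of the first $n$ rows of $F_i$. Given $\hist_t$, the pair $(\theta,G)$ has density proportional to $\exp(-\tr(G^\top J^\top A_tJG)/2)$ with respect to Lebesgue measure on the product of affine spaces
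\[
\{\theta:F_i^\top v=0\text{ for }i\le t\}\times\{G:GU_i=F_i'\text{ for }i\le t\}.
\]
Almost surely, the first space has dimension $m$ and $[U_1,\dots,U_t]$ has rank $2kt$.
\end{lem}

\begin{proof}
The case $t=0$ is the prior. Assume the claim for $t$ and consider the next step, conditionally on $\hist_t$. The matrix $\Sigma$ is singular only if $v$ lies in the column space of $\Delta$. This has probability zero because $m>k$.

First fix $(\theta,G)$. Let $\bar a=a\Sigma^{-1/2}$ and $R_0=O^\top R=U^\top a$. The matrix $\Gamma(I-\bar a\bar a^\top)$ is independent of $(R,V,O)$. So in the decomposition
\[
U^\top=R_0\Sigma^{-1/2}\bar a^\top+O^\top\Gamma(I-\bar a\bar a^\top),
\]
the second term is independent of $(R,V,O)$, and its rows are independent standard Gaussians on the orthogonal complement of $\bar a$. The $2k\times k$ matrix $R_0\Sigma^{-1/2}$ has a law invariant under left rotations, and its Gram matrix has law $\wish_k(B,I)$. By (F4), its density is the standard Gaussian density multiplied by a constant and by the power $(B-2k)/2$ of the Gram determinant. Hence $U$ has density proportional to
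\[
e^{-\|U\|_F^2/2}\,\det(a^\top UU^\top a)^{(B-2k)/2}\,\det(\Sigma)^{-(B-2k)/2},
\]
with a normalizing constant that does not depend on $(\theta,G)$. The density of $\tau$ contains the factor $\det(\Sigma)^{(B-2k)/2}$, which cancels the last factor above. As a function of $(\theta,G)$, the joint density of $(U,\tau)$ is therefore proportional to
\begin{equation}\label{eq:lik}
\det(\Delta^\top FF^\top\Delta)^{(B-2k)/2}\exp\big(-\tr(G^\top J^\top\Delta\tau\Delta^\top JG)/2\big),\qquad F=JGU .
\end{equation}

Now reveal the new information in stages. Revealing $(U,\tau)$ multiplies the posterior density by \eqref{eq:lik}. Next reveal $F'=GU$, which is a known linear function of $G$. Then reveal $\theta^\top F'$, which is a known linear function of $\theta$. These two stages restrict the density to the new affine spaces, where the determinant in \eqref{eq:lik} is constant. This gives the claimed form with $A_{t+1}$.

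It remains to check that $(R,V,O)$ adds no information. By the decomposition of $U$, this triple is independent of $(U,\tau)$ given $(\theta,G,R_0)$. Its law given $R^\top R$ does not involve $(\theta,G)$, because the law of $R$ is invariant under left rotations and $(V,O)$ is generated from $R$. Since $R^\top R=R_0^\top R_0$, the same is true of its law given $R_0$. Finally, $R_0=F^\top\Delta$ is already known.

The rank statements hold because, given $(\theta,G)$ and the past, both $U$ and $GU$ have Lebesgue densities.
\end{proof}

Let $G_\perp$ be $G$ multiplied by an orthonormal basis of the complement of the columns of $U_1,\dots,U_t$. The rest of $JG$ is determined by $\hist_t$. Lemma~\ref{lem:post} and eqn.~\eqref{eq:schur} therefore have two consequences.
\begin{itemize}
\item[(a)] Given $\hist_t$ and $\theta$, the $m+r$ columns of $JG_\perp$ are independent centered Gaussians with covariance $A_t^{-1}-A_t^{-1}vv^\top A_t^{-1}/\phi_t$.
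\item[(b)] Given $\hist_t$, the vector $v$ has density proportional to $\phi_t^{-(m+r)/2}$ on an $m$-dimensional affine space that does not contain the origin.
\end{itemize}

\paragraph{No query is well aligned with $v$.}
Give $\R^{n+1}$ the inner product defined by $A_t^{-1}$. For a subspace $\mathcal D$, let $\zeta(\mathcal D)$ be the squared cotangent of the angle between $v$ and $\mathcal D$.

\begin{lem}\label{lem:angle}
If $\mathcal D$ is $\hist_t$-measurable and has dimension at most $k$, then $\zeta=\zeta(\mathcal D)$ satisfies
\[
\E\big[\zeta(1+\zeta)/\phi_t\mid\hist_t\big]\le C\,\frac{r+k}{n}\,\E\big[1/\phi_t\mid\hist_t\big].
\]
\end{lem}

\begin{proof}
Reweight the law in (b) by $1/\phi_t$. Write the affine space as $v_0+\mathcal V$ with $v_0\perp\mathcal V$, where lengths $|\cdot|$ and angles refer to $A_t^{-1}$. The reweighted density of $v=v_0+w$ is proportional to $(|v_0|^2+|w|^2)^{-(m+r+2)/2}$. This is a multivariate $t$ law with $r+2$ degrees of freedom. Thus $v$ has the direction of $\chi_{r+2}\,v_0/|v_0|+g$, where $g$ is an independent standard Gaussian on $\mathcal V$.

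Some $(m-k)$-dimensional subspace of $\mathcal V$ is orthogonal to $\mathcal D$. Splitting $g$ along it gives $\zeta\le\chi^2_{r+k+2}/\chi^2_{m-k}$, with independent numerator and denominator. Since $m-k-4\ge n/4$ and $r+k\le2n$, the first two moments of this ratio are at most $C(r+k)/n$.
\end{proof}

\paragraph{Progress in one step.}
For step $t+1$, change the basis of the query so that $\Delta^\top A_t^{-1}\Delta=I_k$. This does not change the information obtained or the law of $\Delta\tau\Delta^\top$. Put $b=\Delta^\top A_t^{-1}v/\sqrt{\phi_t}$. For the column space of $\Delta$, we then have $\zeta=\|b\|^2/(1-\|b\|^2)$. By the Woodbury identity,
\[
\phi_{t+1}=\phi_t(1-x),\qquad x=b^\top(I+\tau^{-1})^{-1}b\le\min\{\|b\|^2,\ b^\top\tau b\}.
\]
It follows that
\[
\frac{\phi_t}{\phi_{t+1}}-1=\frac{x}{1-x}\le\min\{\zeta,\ (1+\zeta)\,b^\top\tau b\}.
\]
By (a), given $\hist_t$ and $\theta$, the matrix $\Sigma$ dominates a matrix with law $\wish_k(m+r,I-bb^\top)$. So (F4) gives
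\[
\E[b^\top\tau b\mid\hist_t,\theta]\le\frac{B\,b^\top(I-bb^\top)^{-1}b}{m+r-k-1}\le\frac{4B}{n}\zeta .
\]
Therefore
\[
\E[1/\phi_{t+1}\mid\hist_t,\theta]\le\frac{1+\zeta(1+\zeta)\min\{1,4B/n\}}{\phi_t}.
\]
Lemma~\ref{lem:angle} now gives
\begin{equation}\label{eq:super}
\E[1/\phi_{t+1}\mid\hist_t]\le e^{\delta}\,\E[1/\phi_t\mid\hist_t].
\end{equation}
Since $\phi_0=1+\|\theta\|^2\ge1$, we conclude that $\E[1/\phi_T]\le e^{\delta T}$.

\paragraph{The final estimate.}
Let $\hat v=(\hat\theta,-1)$, and let $\zeta$ refer to the span of $\hat v$ at time $T$. Because $A_T\succeq I$,
\[
\|\hat\theta-\theta\|^2\ge(\hat v-v)^\top A_T^{-1}(\hat v-v)\ge\frac{\phi_T}{1+\zeta}.
\]
By Lemma~\ref{lem:angle}, $\E\|\hat\theta-\theta\|^{-2}\le C\,\E[1/\phi_T]\le Ce^{\delta T}$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Upper Bound}

Rescale so that $h_d=1$ and run the procedure of Theorem~\ref{thm:precon}. The substitution $\Theta=P\Theta'$ gives a problem with inputs $P^\top x\sim\normal(0,\Ht)$ and the same risk. Its gradients are $P^\top$ times the original ones. When the procedure succeeds, Theorem~\ref{thm:momentum} applies with $\mu=1/\vartheta$ and $Q=\vartheta^{3/2}\Lambda_0$. We use it with target $\varepsilon/10$. By Markov's inequality, the overall success probability is at least $0.85\cdot0.9>2/3$. Since $\Lambda_0\le1+\Lambda(B)+N/B$ and $\Lambda_0\le2d$, the number of steps is as claimed.

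\subsection{Lower Bound}

Suppose that some optimizer succeeds in $T$ steps.

\paragraph{The statistical term.}
This is the usual Bayesian argument. Fix $H=\operatorname{diag}(h_1,\dots,h_d)$, and give the optimizer all $TB$ examples. Draw the entries of $H^{1/2}\Theta_*$ independently from $\normal(0,1/(10d))$. Then $\loss(0)\le1$ with probability at least $0.9$, so the optimizer succeeds with probability at least $0.6$.

With probability at least $0.9$, the Gram matrix of the whitened inputs has trace at most $10TBd$, and then at least $d/2$ of its eigenvalues are at most $20TB$. If $TB\le d/2$, at least $d/2$ of them vanish. In these directions the Gaussian posterior of each column has variance at least $\omega$, where
\[
1/\omega=10d\quad\text{if }TB\le d/2,\qquad1/\omega=10d+20TB/\sigma^2\quad\text{if }TB>d/2\text{ and }\sigma>0 .
\]
Anderson's inequality and the bound $\Pr(\chi^2_m\le tm)\le\sqrt{et}$ show that the success probability is at most $0.1+\sqrt{2e\varepsilon/(\omega d)}$. Hence $1/\omega\ge d/(22\varepsilon)$. As $10d\le d/(30\varepsilon)$, this forces $TB>d/2$ and $TB\ge c\sigma^2d/\varepsilon$. Thus
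\begin{equation}\label{eq:stat}
T\ge c(1+N/B).
\end{equation}

\paragraph{Embedding the hard instance.}
Fix $j$. It remains to show that
\begin{equation}\label{eq:goal}
T\ge\frac{c}{\log(3d)}\min\Big\{\frac jk,\ \Big(1+\frac jB\Big)\sqrt{\kappa_j}\Big\}.
\end{equation}
This follows from eqn.~\eqref{eq:stat} if $B<k$, or if $j/k$ or $\kappa_j$ is bounded by a constant. So assume that $B\ge k$ and that $j/k$ and $\kappa_j$ are large. Let $n=\lfloor j/2\rfloor$.

Draw $(H_0,\theta)$ from the prior of Theorem~\ref{thm:lower}. We have $\theta^\top H_0\theta\sim\chi^2_n$. With (F1) and (F5), this gives a constant $C_0$ such that, for each $1\le r\le n$, with probability at least $1/2$,
\begin{equation}\label{eq:good}
\frac{r^2}{C_0n}I\preceq H_0\preceq C_0nI,\qquad\theta^\top H_0\theta\le C_0n .
\end{equation}
Take $r=\lceil C_0n/\sqrt{\kappa_j}\rceil\le n$, and rescale the inputs to have covariance $H_1=h_jH_0/(C_0n)$. On the event \eqref{eq:good},
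\[
\max\{h_d,\ h_j/(C_0n)^2\}\,I\preceq H_1\preceq h_jI,\qquad\theta^\top H_1\theta\le h_j .
\]

Let $H$ be block diagonal, with one block $H_1$ and the other $\operatorname{diag}(h_i:i\notin(j-n,j])$. We have replaced $n$ entries of the profile by values that are no larger, so $\lambda_i(H)\le h_i$. For $i\le j-n$ equality holds. For $i>j-n\ge n$ we have $\lambda_i(H)\ge h_{\min\{i+n,d\}}\ge h_{\min\{2i,d\}}$. Thus $H$ satisfies eqn.~\eqref{eq:class}.

For any known $\theta'\in\R^n$ and $\varrho>0$, consider the layer in which every column of $\Theta_*$ is $(\theta-\theta')/\sqrt\varrho$, padded with zeros. One probe step simulates one gradient step on this layer. We generate the padding coordinates and the label noise ourselves. The forward pass supplies the remaining part of the residual $X\Theta-Y$, and we use the full residual as $V$ in the backward pass. We use probe batches of size $3B\ge3k$ and give zero weight to the extra rows.

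\paragraph{Restarts.}
Suppose that \eqref{eq:good} holds and $(\theta-\theta')^\top H_1(\theta-\theta')\le\varrho$. Then the simulated layer is a valid instance. Run the optimizer on it, average the columns of its output, and undo the padding, scaling and shift. By convexity, with probability at least $2/3$ the new estimate has risk at most $\varrho/2$.

Start from $\theta'=0$ and $\varrho=h_j$, and repeat $i$ times, halving $\varrho$ each time. This uses $iT$ probe steps. With probability at least $\frac12(2/3)^i$, it gives $\|\hat\theta-\theta\|^2\le2^{-i}(C_0n)^2$. If $iT\le n/(4k)$, Theorem~\ref{thm:lower} implies
\[
\frac{(4/3)^i}{2(C_0n)^2}\le Ce^{\delta iT}.
\]
For $i=\lceil C\log n\rceil$ with a large enough constant, this gives $\delta T\ge\log(7/6)$. Therefore
\[
T\ge c\min\Big\{\frac{n}{k\log n},\ \frac{n}{r+k}\Big(1+\frac nB\Big)\Big\}.
\]
Since $n/(r+k)\ge c\min\{n/k,\sqrt{\kappa_j}\}$ and $n\ge j/3$, eqn.~\eqref{eq:goal} follows. Maximizing over $j$ and combining with eqn.~\eqref{eq:stat} completes the proof. \qed

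\paragraph{Batch size schedules.}
Suppose that the optimizer chooses each batch size $B_t$ from its past, subject to $\sum_{t\le T}B_t\le TB$. The statistical bound is unchanged. For the other bound, use probe batches of size $\max\{B_t,3k\}$. Eqn.~\eqref{eq:super} then holds with a predictable $\delta_t$ in place of $\delta$, so $\exp(-\sum_{s\le t}\delta_s)\,\E[1/\phi_t\mid\hist_t]$ is a supermartingale. When $B\ge k$, each run has
\[
\sum_t\delta_t\le CT\,\frac{r+k}{n}\min\{1,B/n\},
\]
and the rest of the proof is the same.

\end{document}
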